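# Regular Generalization from Two Repetitions of Marked Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be inferred about a regular expression without unions from one example in which every loop is run at least twice. Such examples lead to the congruence generated by the relations $x^2=x^3$. Whether all its classes are regular is the remaining open case of a conjecture of Brzozowski.

Call a word *$k$-marked* if some square-free unbordered word occurs in it at least once and at most $k$ times. For every $k$ we give a set of words containing all $k$-marked words, such that the relations $x^2=x^3$ for $x$ in this set have regular, computable classes. Over three or more letters, almost all words are already 1-marked. It follows that any such example of an expression with $k$-marked loop bodies yields the same finite automaton, and this automaton accepts all such examples. The expression may be ambiguous and of any depth.

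We also show that every finite set of relations $x^2=x^3$ extends to a finite set whose word problem is solved in one pass by a finite transducer. For the counting relations $x^2=x^{2+m}$, in contrast, there is a finite set that cannot be extended to a decidable congruence without losing a count. The full conjecture is not settled here, and our time bounds concern only fixed finite sets of relations.

## 1 Introduction

Gold [8] showed that regular languages cannot be identified in the limit from positive examples. One response is to assume a helpful teacher. Brāzma [1] considered regular expressions without unions, which model the traces of nested loops. He proved that one example determines such an expression up to "rough equivalence", provided that the example is long enough and all its loops are run about equally often.

Later work relaxed other parts of this setting. Brāzma and Čerāns [2] admit some unions, for unambiguous expressions and long examples. Kinber [11] asks only that each loop be run twice, but uses membership queries and treats unambiguous expressions of loop depth 2.

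Two is the smallest number of runs that makes a loop visible, and long examples grow rapidly with the depth. So it is natural to ask what two runs reveal. If loops are run at least $n$ times, then $px^ns$ and $px^{n+1}s$ are examples of the same expression $p(x)^*s$. A learner whose answer depends only on the expression must treat them alike. This brings us to the congruence generated by $x^n=x^{n+1}$, whose classes Brzozowski conjectured to be regular [3].

The conjecture was proved by McCammond [12] for $n\ge6$, by de Luca and Varricchio [4] for $n\ge5$, by do Lago [5] for $n\ge4$ and by Guba [10] for $n=3$; see the survey [7]. For $n=2$ it is open. The closest result we know is that of Plyushchenko and Shur [14, 15]. They prove regularity, and solve the word problem, for the classes of binary almost overlap-free words.

We restrict the loops instead of the classes. Our results hold for every word over every finite alphabet, with the relation $x^2=x^3$ imposed for a large set of words $x$.

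The paper has two parts. Sections 2 and 3 prove regularity for marked loop bodies and derive a learning algorithm. Section 4 gives a linear-time algorithm for a fixed finite set of bodies, and shows that loops which count lead to undecidability.

## 2 Theoretical Approach

Fix a finite alphabet $\Sigma$, and write $\varepsilon$ for the empty word. Substrings are always contiguous.

As in [1], a *$*$-expression* is built from words by concatenation and iteration. Its *2-examples* are defined inductively:

- A word is its own only 2-example.
- A 2-example of $EF$ is a 2-example of $E$ followed by a 2-example of $F$.
- A 2-example of $(T)^*$ is a concatenation of at least two 2-examples of $T$.

Let $m(E)$ be the 2-example in which every loop is run exactly twice. The *body words* of $E$ are the nonempty words $m(T)$, where $(T)^*$ is a subexpression of $E$. For instance, $(ab^*)^*$ has the body words $b$ and $abb$, and $m((ab^*)^*)=abbabb$.

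A *library* is a set $B$ of nonempty words. A *$B$-step* replaces $px^2s$ by $px^3s$, or conversely, with $x\in B$. We write $u\sim_Bv$ if a sequence of $B$-steps leads from $u$ to $v$. When $B$ consists of all nonempty words, we write $u\equiv v$.

**Proposition 1.** *If $B$ contains the body words of $E$, then $X\sim_Bm(E)$ for every 2-example $X$ of $E$. Moreover, $\equiv$ is the smallest equivalence relation that relates any two 2-examples of the same $*$-expression.*

*Proof.* The first claim follows by induction on $E$. A 2-example of $(T)^*$ is equivalent to $m(T)^n$ for some $n\ge2$, and hence to $m(T)^2$. For the second claim it remains to note that $px^2s$ and $px^3s$ are 2-examples of $p(x)^*s$. ∎

Thus the $\equiv$-class is the finest information that is the same for all 2-examples of each expression. It does not determine the expression even roughly: $aab$ is a 2-example of both $aab$ and $a^*b$.

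For more than two runs the following is known [4, 5, 10, 12].

**Theorem 1.** *For $n\ge3$, every class of the congruence generated by all relations $x^n=x^{n+1}$ is regular.*

One difficulty for $n=2$ is that unfolding short loops can create squares longer than the original word. For instance,
$$babaabab\;\equiv\;bababaababab\;=\;b\,(ababa)^2\,b .$$
The new square can be unfolded in turn, and it is not known whether such discoveries always come to an end.

A word is *square-free* if it has no nonempty substring $xx$. It is *unbordered* if no nonempty proper prefix of it is also a suffix. A *marker* is a nonempty word with both properties. In particular, every letter is a marker.

A word is *$k$-marked* if some marker occurs in it at least once and at most $k$ times. There is no bound on the length of the word or of the marker. Let $M_k$ be the library of all $k$-marked words. Then $M_1\subseteq M_2\subseteq\cdots$, and every nonempty word belongs to some $M_k$.

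**Proposition 2.** *If $|\Sigma|\ge3$, the proportion of words of length $n$ that are 1-marked tends to 1.*

We call an expression *$k$-marked* if all its body words are. For example, it suffices that each loop body have a letter which occurs in it between 1 and $k$ times and never inside its inner loops. In a program trace, the test of the loop can be such a letter. It may be reused freely elsewhere in the program.

A library can force further loops. If its steps turn $xx$ into a word containing $xxx$, we shall accept $x$ as a body too. Formally, put $B^0=B$ and
$$B^{i+1}=\{x\ne\varepsilon:\ x^2\sim_{B^i}px^3s\text{ for some words }p,s\}.$$
These libraries increase with $i$. Their union $\widehat B$ is the *completion* of $B$, and we write $\approx_B$ for $\sim_{\widehat B}$. Clearly $u\sim_Bv$ implies $u\approx_Bv$, which implies $u\equiv v$.

A word $u$ *divides* $w$ if $pus\approx_Bw$ for some $p,s$. Our main result is the following.

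**Theorem 2.** *Let $k\ge1$ and $B\subseteq M_k$. For every word $w$, the divisors of $w$ form finitely many $\approx_B$-classes, and the class of $w$ is a regular language. If $B=M_k$ or $B$ is finite, an automaton for this class can be computed from $w$ and from $k$ or $B$, respectively.*

So $\equiv$ is the union of an increasing chain of congruences $\approx_{M_k}$, each with regular classes and a decidable word problem. Over three or more letters, the first of them already contains almost all the defining relations of $\equiv$.

**Corollary 1.** *There is an algorithm which, given $k$ and a 2-example $X$ of a $k$-marked $*$-expression $E$, outputs a finite automaton such that:*

1. *it is the same automaton for all 2-examples of $E$;*
2. *it accepts every 2-example of $E$;*
3. *it accepts only words $Y$ with $Y\equiv X$.*

*Proof.* Output the minimal automaton of the $\approx_{M_k}$-class of $X$, and apply Proposition 1. ∎

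By Proposition 1, the third property says that the algorithm generalizes no further than any learner that gives one answer for all 2-examples of each $*$-expression.

## 3 The Algorithm

We first prove finiteness, then describe the algorithm, and finally prove Proposition 2. Fix $B\subseteq M_k$ and write $\approx$ for $\approx_B$. Two words are *associates* if each divides the other; this is Green's relation $\mathcal J$.

The proof rests on two observations. A step never creates a marker. Moreover, an essentially new substring must contain a whole loop body, and a marked body splits into a bounded number of parts with fewer markers. This allows an induction on the number of markers.

**Lemma 1.** *Let $x\in\widehat B$ and $\{i,j\}=\{2,3\}$. For every substring $f$ of $px^js$, one of the following holds:*

*(a) $f$ is a substring of $px^is$;*

*(b) $f$ contains $x^2$ and is an associate of a substring of $px^is$;*

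*(c) $f=x''xx'$, where $x''$ is a nonempty suffix and $x'$ a nonempty prefix of $x$.*

*Proof.* If the occurrence of $f$ lies in the prefix $px^2$ or in the suffix $x^2s$, then (a) holds. Suppose it lies in neither. Below, $p'$ is a suffix of $p$ and $s'$ is a prefix of $s$.

If $j=2$, then $f=p'x^2s'\approx p'x^3s'$, and (b) holds.

If $j=3$, the occurrence extends beyond the middle copy of $x$ on both sides. So $f$ has one of the forms
$$p'x^3s',\qquad p'x^2x',\qquad x''x^2s',\qquad x''xx'.$$
The first is equivalent to $p'x^2s'$. The second contains $p'x^2$ and is contained in $p'x^3\approx p'x^2$, so it is an associate of $p'x^2$. Symmetrically, the third is an associate of $x^2s'$. The fourth is (c). ∎

**Lemma 2.** *Equivalent words contain the same markers.*

*Proof.* A marker does not satisfy (b), since it is square-free. A word as in (c) has the period $|x|$, which is less than its length, so it is bordered. Hence a marker always satisfies (a). ∎

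Let $\mu(u)$ be the number of distinct markers occurring in $u$. By Lemma 2, if $u$ divides $w$ then $\mu(u)\le\mu(w)$.

Call a word *basic* if it has the form $y''yy'$, where $y\in B$, $y''$ is a suffix of $y$, and $y'$ is a prefix of $y$. Note that $y$ is taken from $B$ itself, not from its completion.

**Lemma 3.** *Every divisor of $w$ is an associate of a substring of $w$ or of a basic word.*

*Proof.* Every derivation uses only finitely many bodies, so it consists of $B^i$-steps for some $i$. We prove by induction on $i$, for all $w$, that the claim holds for the substrings of every $w'\sim_{B^i}w$.

By following a derivation backwards, it is enough to treat one step from $w$ to $w'$, with body $x\in B^i$. Let $f$ be a substring of $w'$. Cases (a) and (b) of Lemma 1 give the claim. In case (c), if $i=0$, then $f$ is basic.

In case (c) with $i>0$, we have $x^2\sim_{B^{i-1}}px^3s$ for some $p,s$, and $f$ is a substring of the latter word. By induction, $f$ is an associate of a basic word or of a substring of $x^2$. Since $x^2$ is a substring of $w$, we are done. ∎

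The next lemma is where the completion is needed. Its last part adapts the prefix and suffix argument of Green and Rees [9].

**Lemma 4.** *Let $D$ be a set of words that contains all divisors of its members and has finitely many classes of associates. Then:*

1. *if all powers of $t$ lie in $D$, then $t^m\approx t^{m+1}$ for all large $m$;*
2. *if $u\in D$ and $u\approx put$, then $pu\approx u\approx ut$;*
3. *$D$ has finitely many $\approx$-classes.*

*Proof.* (1) Assume $t\neq\varepsilon$. Each power of $t$ divides the next, and there are finitely many classes of associates. So all sufficiently high powers are associates. For large $n$, therefore, $t^{3n}$ divides $t^{2n}$. This puts $t^n$ in $\widehat B$, and so $t^{2n}\approx t^{3n}$. Using this for $n+1$ and for $n$, we obtain for $m\ge2n+2$
$$t^m\approx t^{m+n+1}\approx t^{m+1}.$$

(2) We have $u\approx p^mut^m$ for all $m$, so all powers of $p$ and $t$ lie in $D$. By (1), for large $m$,
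$$ut\approx p^mut^{m+1}\approx p^mut^m\approx u .$$
The proof of $pu\approx u$ is symmetric.

(3) Divisibility partially orders the finitely many classes of associates. Take one such class $J$, and assume inductively that the divisors of its members which lie outside $J$ form finitely many $\approx$-classes. The case $J=\{\varepsilon\}$ is trivial, so assume that $J$ consists of nonempty words.

For $u\in J$, let $e$ be its shortest prefix in $J$ and $f$ its shortest suffix in $J$. Removing the last letter of $e$, or the first letter of $f$, gives a divisor outside $J$. Hence there are finitely many possibilities for the classes of $e$ and $f$. We show that these two classes determine the class of $u$.

Let $u,v\in J$, with
$$u\approx et\approx qf,\qquad v\approx et'\approx q'f .$$
Since $u$ divides $e$, we have $e\approx p\,e\,ts$ for some $p,s$. By (2), $e\approx ets\approx us$. Hence $v\approx ust'$.

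Since $v$ divides $f$, we have $f\approx p'q'\,f\,s'$ for some $p',s'$. By (2), $f\approx p'q'f\approx p'v$. Hence $u\approx qp'v$.

Together these give $u\approx(qp')\,u\,(st')$. Applying (2) once more, $u\approx ust'\approx v$. ∎

**Proof of finiteness in Theorem 2.** Let $D_r$ be the set of divisors $u$ of $w$ with $\mu(u)\le r$. It contains all divisors of its members. We show by induction on $r$ that it has finitely many $\approx$-classes. Since letters are markers, $D_0=\{\varepsilon\}$.

Let $r>0$ and $u\in D_r$. By Lemma 3, $u$ is an associate of one of the finitely many substrings of $w$, or of a basic word $y''yy'$. In the second case $y$ divides $u$, so $y\in D_r$.

Choose a marker $v$ that occurs in $y$ between 1 and $k$ times, and isolate the first letter of each occurrence. This splits $y$ into at most $2k+1$ parts. Each part is a single letter or a substring of $y$ that does not contain $v$. A part of the second kind has fewer markers than $y$, so it lies in $D_{r-1}$.

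The words $y'$ and $y''$ inherit such splittings. Thus $y''yy'$ is a concatenation of at most $6k+3$ words from $\Sigma\cup D_{r-1}$. By the induction hypothesis, these concatenations form finitely many classes.

So $D_r$ has finitely many classes of associates, and Lemma 4 completes the induction. Finally, $D_{\mu(w)}$ contains all divisors of $w$.

Now form a monoid $S_w$ from $\Sigma^*/{\approx}$ by merging all classes that do not divide $w$, if there are any, into a zero. This monoid is finite and recognizes the class of $w$. So that class is regular. ∎

To compute an automaton, we search for this monoid together with evidence that it is correct. An element $e$ of a monoid divides $e'$ if $e'=pes$ for some elements $p,s$. A *table for $w$* consists of a finite monoid $S$, a surjective morphism $\varphi:\Sigma^*\to S$, and finite evidence for the following conditions.

- **(T1)** There is an $m$ with $e^m=e^{m+1}$ for all $e\in S$. At most one element of $S$ fails to divide $\varphi(w)$.
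- **(T2)** $\varphi(y^2)=\varphi(y^3)$ for all $y\in B$.
- **(T3)** Each divisor $e$ of $\varphi(w)$ is assigned a word $r(e)$, with $r(1)=\varepsilon$. Whenever $a\in\Sigma$ and $e\varphi(a)$ divides $\varphi(w)$, we have $r(e)a\approx r(e\varphi(a))$.

Condition (T1) is checked directly. The evidence for (T3) is a list of derivations. Each body used in them is either a member of $B$ or is justified by a derivation at an earlier stage of the completion.

For finite $B$, condition (T2) is also checked directly. For $B=M_k$, its evidence is a number $\ell$ that passes two tests:

- No square-free word of length $\ell$ is mapped to a divisor of $\varphi(w)$.
- $\varphi(y^2)=\varphi(y^3)$ whenever some marker shorter than $\ell$ occurs in $y$ between 1 and $k$ times.

The words $y$ in the second test form a regular language whose image in $S$ is computable, so the test is effective. Every other $y\in M_k$ contains a square-free word of length $\ell$. For such $y$, neither $\varphi(y^2)$ nor $\varphi(y^3)$ divides $\varphi(w)$, so they are equal by (T1).

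```
procedure GENERALIZE(w) return automaton;
    enumerate candidates until a table (S, φ) for w is found;
    return the minimal automaton of {v : φ(v) = φ(w)};
end procedure;
```

Figure 1: Procedure **GENERALIZE**

The following lemma completes the proof of Theorem 2.

**Lemma 5.** *A table for $w$ exists. In any table, $u\approx v$ implies $\varphi(u)=\varphi(v)$. The converse holds whenever $\varphi(u)$ divides $\varphi(w)$.*

*Proof.* Take $S=S_w$. Condition (T1) follows from Lemma 4(1), since an element with a power that does not divide $w$ has a zero power. Condition (T2) is clear, and any choice of class representatives gives (T3). A square-free word is alone in its class, so only finitely many square-free words divide $w$. Hence a suitable $\ell$ exists.

Now take any table. By (T1) and the calculation in Lemma 4(2), the following rule holds in $S$:
$$e=pet\quad\text{implies}\quad pe=e=et .$$
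We show by induction on $i$ that $B^i$-steps preserve $\varphi$. For $i=0$ this is (T2). Let $x\in B^{i+1}$ and $e=\varphi(x)$. By induction, $e^2=pe^3s=(pe)e^2s$ for some $p,s\in S$. The rule gives $e^2=pe^3=p\,e^2e$, and a second application gives $e^2=e^3$.

Conversely, suppose that $\varphi(u)$ divides $\varphi(w)$. Then so does the image of every prefix of $u$. Applying (T3) letter by letter gives $u\approx r(\varphi(u))$. So all words with this image are equivalent. ∎

**Proof of Proposition 2.** We use a result of Shur [17]: there is $\gamma>1$ such that, for all large $L$, at least $\gamma^L$ ternary circular words of length $L$ have all their rotations square-free. Such a word is primitive, so its lexicographically least rotation is unbordered. Hence there are at least $\gamma^L$ markers of length $L$.

Let $q=|\Sigma|$. Choose $\delta>0$ with $\gamma\ge q^{2\delta}$, and put $L=\lceil(1+\delta)\log_qn\rceil$. Divide a uniformly random word of length $n$ into $\lfloor n/L\rfloor$ windows of length $L$ and a remainder. For large $n$, the probability $\pi$ that a given window is a marker satisfies
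$$n^{\delta-1}/q\;\le\;\gamma^Lq^{-L}\;\le\;\pi\;\le\;(1-1/q)^{L-1}\;\le\;1/2 .$$
Since $\pi\lfloor n/L\rfloor\to\infty$, some window is a marker with probability tending to 1.

Condition on the position and the value $v$ of the first such window. The other windows and the remainder stay independent, and the probability of each of their values is at most doubled. Another occurrence of $v$ cannot overlap the chosen window, because $v$ is unbordered. It meets at most two of the other parts, so its probability at a given position is at most $4q^{-L}$. Thus $v$ occurs again with probability at most $4nq^{-L}\le4n^{-\delta}$. ∎

## 4 One-Pass Algorithm and Counting

Procedure **GENERALIZE** is an exhaustive search. If the possible loop bodies come from a known finite library, the search is needed only once. After that, every example is processed in linear time.

**Theorem 3.** *From a finite library $B$ one can compute a finite library $B'\supseteq B$ and a deterministic one-pass finite transducer $\sigma$ such that, for all words $u,v$,*
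$$u\sim_{B'}v\iff u\approx_Bv\iff\sigma(u)=\sigma(v).$$
*For fixed $B$ and $\Sigma$, a deterministic automaton for the class of $X$ can be built in time $O(|X|)$. The union of the classes that meet a given regular language is regular.*

Solving a word problem by a transducer is the idea behind Sakarovitch's rational monoids [16].

*Proof.* Let $w_0$ be a concatenation of all letters and all words $y^2$ with $y\in B$. Let $H$ be the set of divisors of $w_0$. It is closed under substrings and under $\approx$. Compute a table for $w_0$. By Lemma 5 and the surjectivity of $\varphi$, the table decides membership in $H$ and equivalence within $H$.

Let $B'$ consist of $B$ and the bodies used in the derivations for (T3). Then $B'$ is a finite subset of $\widehat B$. By the last paragraph of the proof of Lemma 5, equivalent words of $H$ are related by $\sim_{B'}$.

Let $h(u)$ be the longest suffix of $u$ that lies in $H$. For a letter $a$ we have $h(ua)=h(h(u)a)$. If $ua$ is a prefix of a word and $h(u)a\notin H$, call this occurrence of $a$ a *break*.

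Define $\sigma(v)$ as follows. For each break, in order, write the class of $h(u)$ and the letter $a$. At the end write the class of $h(v)$.

*One step preserves $\sigma$.* Let $x\in\widehat B$ with $x^2\in H$. We claim that
$$h(px^2s)\approx h(px^3s)\quad\text{for all }p,s.\tag{1}$$
If $x^2s\notin H$, both words are the same proper suffix of $x^2s$. Otherwise they are $p'x^2s$ and $p'x^3s$ for the same suffix $p'$ of $p$, because $H$ is closed under $\approx$.

In particular, $h(px^2)x\in H$, so the third copy of $x$ in $px^3s$ contains no break. The breaks in $px^2$ are the same in both words. By (1), applied to the prefixes of $s$, the breaks in $s$ and their outputs also agree. Hence $\sigma(px^2s)=\sigma(px^3s)$.

*Every step is of this kind.* We show by induction on $i$ that $x^2\in H$ for all $x\in B^i$. For $i=0$ this holds by the choice of $w_0$.

Call a word *minimal* if it is outside $H$ but all its proper substrings are in $H$. A position is a break exactly when a minimal word ends there. So the breaks of a substring are also breaks of the whole word.

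Let $x\in B^{i+1}$, say $x^2\sim_{B^i}px^3s$. By induction, these two words have equally many breaks. Suppose $x^2\notin H$. Then $x^2$ has a break. The two shifted copies of $x^2$ in $x^3$ then give $px^3s$ strictly more breaks, a contradiction.

Thus $u\approx v$ implies both $\sigma(u)=\sigma(v)$ and $h(u)\approx h(v)$. In particular, the class of $h(ua)=h(h(u)a)$ depends only on $a$ and the class of $h(u)$. So $\sigma$ is computed by a transducer whose states are the classes in $H$, and its transitions can be read from the table.

*The output determines the class.* Suppose $\sigma(u)=\sigma(v)$, with break letters $a_1,\dots,a_n$. Let $u_i$ and $v_i$ be the prefixes preceding the $i$-th break, and put $u_{n+1}=u$ and $v_{n+1}=v$. We show that $u_i\sim_{B'}v_i$ for all $i$.

The words $u_1$ and $v_1$ contain no break, so they are equivalent words of $H$. For the induction step, write
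$$u_{i+1}=u_ia_it,\quad v_{i+1}=v_ia_it',\quad g=h(u_ia_i),\quad g'=h(v_ia_i).$$
Then $g\approx g'$. There are no breaks in $t$ or $t'$, so $gt=h(u_{i+1})\approx h(v_{i+1})=g't'$. All these words lie in $H$. Writing $u_ia_i=pg$, we obtain
$$u_{i+1}=pgt\sim_{B'}pg't'\sim_{B'}pgt'=u_ia_it'\sim_{B'}v_ia_it'=v_{i+1}.$$
This proves the equivalence of the three relations.

The automaton for $X$ runs the transducer and records how much of $\sigma(X)$ has been matched. It has $O(|X|)$ states and is built in linear time. Finally, finite transducers preserve regularity under images and inverse images, so $\sigma^{-1}(\sigma(L))$ is regular whenever $L$ is. ∎

Like rough equivalence, our congruences ignore how often a loop is run. Brāzma [1] singled out counting as the main difficulty left aside by this choice. With two repetitions the difficulty can be made precise.

A *counting relation* has the form $y^2=y^{2+m}$ with $m\ge1$. It corresponds to the expression $y^2(y^m)^*$. Put $\beta_j=(ab)^ja$.

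**Theorem 4.** *There is a finite set of counting relations over $\{a,b\}$ with the following properties.*

1. *The words $\beta_2\beta_2\beta_2$ and $\beta_2\beta_3\beta_2$ are inequivalent under these relations.*
2. *In every congruence that contains these relations and keeps these two words apart, the class of $\beta_2\beta_2$ is not recursive.*

The construction was suggested by do Lago's discovery [6] that the identities $x^2=x^{2+m}$ with $m\ge2$ admit noncyclic subgroups.

*Proof.* Miller [13] constructed a nontrivial finitely presented group $G_0$ all of whose nontrivial quotients have an unsolvable word problem. Let $x_1,\dots,x_t$ be generators of $G_0$, all different from 1.

For each $i$ in turn, form the amalgamated product, over $\langle x_i\rangle$, with the dihedral group $\langle x_i\rangle\rtimes\langle s_i\rangle$. The resulting group $G$ is finitely presented and contains $G_0$. It is generated by the $N=2t$ elements $s_i$ and $s_ix_i$, each with square 1.

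Name these generators $g_2,\dots,g_{N+1}$, with $g_2=s_1$ and $g_3=s_1x_1$, and extend the indices with period $N$. As a monoid, $G$ is presented by the relations $g_j^2=1$ and finitely many relations $\rho=1$, where each $\rho$ is a nonempty word in the generators.

For a word $v$ in the generators, let $\beta(v)$ result from replacing each $g_j$ by $\beta_j$, where $2\le j\le N+1$. Put $W(v)=\beta_2\beta(v)\beta_2$. Our counting relations are
$$(ab)^2=(ab)^{2+N},\qquad \beta_j^2=\beta_j^4\quad(2\le j\le N+1),\qquad \beta(\rho)^2=\beta(\rho)^3 .$$

(1) Call the words $\beta_j$ with $j\ge2$ *blocks*, and consider concatenations of at least two blocks. The boundaries between blocks are exactly the middles of the substrings $aa$. Define the *value* of such a word as the product in $G$ of the elements $g_j$ of all its blocks except the first and the last.

A step of the first kind acts inside one block. It changes the index by $N$ and leaves it at least 2.

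A step $y^2\leftrightarrow y^{2+m}$ of the other two kinds inserts or deletes the $m$ middle copies of $y$. Since $y$ begins and ends with $a$, these copies lie between block boundaries. They consist of whole inner blocks, with product $g_j^2=1$ or $\rho=1$.

So all steps preserve both the form and the value. The two words in the theorem are $W(g_2)$ and $W(g_3)$, and their values differ because $x_1\ne1$.

(2) Let $\theta$ be a congruence containing the relations. Relate $v$ to $v'$ when $W(v)\mathrel\theta W(v')$. Every block begins and ends with $\beta_2$. So $W(v_1vv_2)=P\,W(v)\,Q$, where $P$ and $Q$ do not depend on $v$. Hence our relation is a congruence on words in the generators. Let $K$ be its quotient monoid.

For $2\le j\le N+1$, the word $\beta_{2+N}\beta_{2+N}$ contains $\beta_j^2$ centred at its boundary. Therefore
$$\beta_2\beta_2\ \mathrel\theta\ \beta_{2+N}\beta_{2+N}\ \mathrel\theta\ \beta_{2+N}\,\beta_j^2\,\beta_{2+N}\ \mathrel\theta\ \beta_2\,\beta_j^2\,\beta_2 .$$
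So $g_j^2=1$ in $K$, and $K$ is a group. The third kind of relation gives $\rho^2=\rho^3$, and hence $\rho=1$. Thus $K$ is a quotient of $G$.

Suppose that the $\theta$-class of $\beta_2\beta_2=W(\varepsilon)$ is recursive. Then $K$ has a solvable word problem, and so does the image of $G_0$ in $K$. By Miller's theorem this image is trivial. So $g_2=g_3$ in $K$, which means that $\theta$ identifies the two words. ∎

## 5 Conclusions and Future Research

For $k$-marked expressions, two runs of each loop suffice to compute a regular hypothesis that does not depend on the chosen example. No uniformity, unambiguity, bound on depth or queries are needed. For a fixed finite library of bodies, the computation takes linear time. Theorem 4 shows that the corresponding statement fails if counts must be retained.

Brzozowski's conjecture for $n=2$ remains open. Proposition 2 counts defining relations, not classes, and a class of $\approx_{M_k}$ may be smaller than the $\equiv$-class containing it. By Theorem 2, the conjecture would follow if, for every word, its $\approx_{M_k}$-classes stopped growing as $k$ increases. A nonregular $\equiv$-class would have to depend on infinitely many loops, and for every $k$ on a body in which each of its markers occurs more than $k$ times.

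We leave two further questions. Can Corollary 1 be achieved in polynomial time for fixed $k$? Is the completion necessary, or does $\sim_B$ itself have regular classes for every finite library $B$?

## References

[1] A. Brāzma. *Efficient identification of regular expressions from representative examples.* Proc. COLT, 236–242, 1993.

[2] A. Brāzma, K. Čerāns. *Efficient learning of regular expressions from good examples.* Proc. ALT, 1994.

[3] J. Brzozowski. *Open problems about regular languages.* In Formal Language Theory: Perspectives and Open Problems, Academic Press, 23–47, 1980.

[4] A. de Luca, S. Varricchio. *On noncounting regular classes.* Theoretical Computer Science, 100:67–104, 1992.

[5] A. P. do Lago. *On the Burnside semigroups $x^n=x^{n+m}$.* Int. J. Algebra Comput., 6:179–227, 1996.

[6] A. P. do Lago. *Maximal groups in free Burnside semigroups.* Proc. LATIN, Lecture Notes in Computer Science 1380, 1998.

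[7] A. P. do Lago, I. Simon. *Free Burnside semigroups.* RAIRO Theoretical Informatics and Applications, 35:579–595, 2001.

[8] E. M. Gold. *Language identification in the limit.* Information and Control, 10:447–474, 1967.

[9] J. A. Green, D. Rees. *On semi-groups in which $x^r=x$.* Proc. Cambridge Philos. Soc., 48:35–40, 1952.

[10] V. S. Guba. *The word problem for the relatively free semigroup satisfying $T^m=T^{m+n}$ with $m\ge3$.* Int. J. Algebra Comput., 3:335–347, 1993.

[11] E. Kinber. *Learning regular expressions from representative examples and membership queries.* Proc. ICGI, Lecture Notes in Computer Science 6339, 2010.

[12] J. McCammond. *The solution to the word problem for the relatively free semigroups satisfying $T^a=T^{a+b}$ with $a\ge6$.* Int. J. Algebra Comput., 1:1–32, 1991.

[13] C. F. Miller III. *The word problem in quotients of a group.* In Aspects of Effective Algebra (J. N. Crossley, ed.), 246–250, 1981.

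[14] A. N. Plyushchenko, A. M. Shur. *Almost overlap-free words and the word problem for the free Burnside semigroup satisfying $x^2=x^3$.* arXiv:1102.4315, 2011.

[15] A. N. Plyushchenko, A. M. Shur. *On Brzozowski's conjecture for the free Burnside semigroup satisfying $x^2=x^3$.* Proc. Developments in Language Theory, 2011.

[16] J. Sakarovitch. *Easy multiplications. I. The realm of Kleene's theorem.* Information and Computation, 74:173–197, 1987.

[17] A. M. Shur. *On ternary square-free circular words.* Electronic Journal of Combinatorics, 17:R140, 2010.
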